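# The Minimax Loss of Continual Transfer with Successor Features under a Budget of Feature Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Successor features (SFs) and generalised policy improvement (GPI) reduce a new reinforcement learning task to a regression onto reward features. Barreto et al. (2018) bounded the resulting loss linearly in the regression error, and proposed using the rewards of earlier tasks as features. We ask how well *any* choice of features can do when tasks arrive in a worst-case order and the features may change only $D$ times. We assume that rewards are observed exactly, lie in $[-1,1]$, and are uniformly within $\delta$ of an unknown $d$-dimensional space. We also assume that exact SFs of all policies are available for the current features.

We first show that using rewards as features, with a threshold rule, is exactly minimax optimal. No feature learner has a better worst-case guarantee, even if it is nonlinear, randomised, and allowed any fixed number of features. We then show that, for $d\le D\le d^{\nu}\max\{1,\ln(1/\delta)\}$ and discount factor $\gamma$, the minimax loss is

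$$\frac{\gamma}{1-\gamma}\,\min\Big\{1,\ \sqrt{\min\{d,\,D+1-d\}}\;\delta^{\,1-d/(D+1)}\Big\}$$

up to factors depending only on $\nu$. In particular, the $d$ updates that suffice when $\delta=0$ leave a loss proportional to $\delta^{1/(d+1)}$.

## 1. Introduction

A reinforcement learning (RL) agent that meets many tasks in one environment should rarely have to start over. In the SF&GPI framework (Barreto et al., 2017), the agent predicts how much of each reward feature its policies will collect. It can then handle a new task by fitting a weight vector. Changing the features is far more expensive, because the predictions for the new features must be learned by RL.

Barreto et al. (2018) made two additions to this framework. They proved that the loss on a task outside the span of the features is controlled by its distance from that span. They also observed that the rewards of a few base tasks can serve as features, so that features can be built online. Their argument for the second point assumes that the tasks lie exactly in a $d$-dimensional space. This is the assumption that the first point was meant to remove.

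In this paper we study the two ideas together. Tasks arrive one at a time, their rewards are bounded and within $\delta$ of an unknown $d$-dimensional space, and the agent may change its features $D$ times. To isolate the effect of the features, we reveal each reward function to the agent and supply exact SFs for free.

Our first result is that the proposal of Barreto et al. cannot be improved in the worst case. An agent that keeps a reward whenever it is far from the span of those already kept attains the minimax loss exactly. The competitors may compute their features in any way, provided that their number is bounded independently of the environment.

Our second result determines this loss up to constant factors, for every $\delta$ and every budget from $d$ up to a fixed power of $d$ times $\max\{1,\ln(1/\delta)\}$. The loss is not linear in $\delta$. With $d$ updates it scales as $\delta^{1/(d+1)}$, so a misspecification of $2^{-d}$ already causes a constant reward error. In contrast, $d$ base tasks chosen in hindsight give a reward error of at most $(d+1)\delta$ (Wojtaszczyk, 2015).

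## 2. Background

### 2.1 Reinforcement learning

An *environment* consists of finite sets of states $\mathcal S$ and actions $\mathcal A$, dynamics $p(\cdot|s,a)$, and a discount factor $\gamma\in(0,1)$. A *task* is a reward function $r:\mathcal S\times\mathcal A\to[-1,1]$. We write $V^\pi$ and $Q^\pi$ for the value functions of a policy $\pi:\mathcal S\to\mathcal A$, and $V^*$ and $Q^*$ for the optimal ones. The *loss* of $\pi$ on the task is $\|Q^*-Q^\pi\|_\infty$.

### 2.2 SF&GPI

Given features $\tilde\phi:\mathcal S\times\mathcal A\to\mathbb R^F$, the SFs of a policy $\pi$ are

$$\psi^\pi(s,a)=\mathrm E^\pi\Big[\sum_{t\ge0}\gamma^t\tilde\phi(S_t,A_t)\,\Big|\,S_0=s,\ A_0=a\Big].$$

For weights $\tilde w$ and a set of policies $\Pi$, the GPI policy is

$$\pi(s)\in\arg\max_a\ \max_{\pi'\in\Pi}\ \psi^{\pi'}(s,a)^\top\tilde w. \tag{1}$$

Ties are broken by a fixed ordering of the actions.

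Let $\hat r=\tilde\phi^\top\tilde w$. Suppose that $\Pi$ consists of optimal policies for tasks $r_j$, and that their values under $\hat r$ are known to accuracy $\epsilon$. Proposition 1 of Barreto et al. (2018) states that, on any task $r$,

$$\|Q^*-Q^\pi\|_\infty\le\frac2{1-\gamma}\Big(\|r-\hat r\|_\infty+\min_j\|\hat r-r_j\|_\infty+\epsilon\Big). \tag{2}$$

The last two terms can be reduced with more policies and more accurate SFs. Our subject is the first, which requires better features.

## 3. Extending the framework to a stream of tasks

Fix integers $D\ge d\ge1$ and a number $\delta\in(0,1]$. A sequence of tasks $r_1,r_2,\dots$ is *$(d,\delta)$-linear* if there are a map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ and vectors $w_t$ such that

$$\|r_t-\phi^\top w_t\|_\infty\le\delta\quad\text{for all }t.$$

The agent knows the environment but not $\phi$, and starts with any features it likes. In round $t$:

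1. It observes the function $r_t$.
2. It may replace its features by arbitrary new ones. We call this an *update*.
3. It chooses $\tilde w$ and $\Pi$, receives the exact SFs for its current features, and follows (1).

An agent has *budget* $D$ if it makes at most $D$ updates, and *width* $F$ if it never holds more than $F$ features. It may randomise and may remember all past tasks. An update can therefore be a complete retraining of a deep network on everything seen so far.

### 3.1 Guarantees for rewards as features

Algorithm 1 uses rewards as features. It selects them by the threshold rule familiar from lifelong learning (Balcan et al., 2015).

> **Algorithm 1: Rewards as features with threshold $\lambda$**
>
> Start with no features. For each task $r_t$:
> 1. If $\min_w\|r_t-\tilde\phi^\top w\|_\infty>\lambda$, append $r_t$ to $\tilde\phi$.
> 2. Let $\tilde w$ minimise $\|r_t-\tilde\phi^\top w\|_\infty$.
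> 3. Follow (1), with any $\Pi$ containing an optimal policy for $\tilde\phi^\top\tilde w$.

Its performance is governed by an extremal problem on matrices. For integers $d,k\ge0$ with $N=d+k\ge1$, a *staircase of type $(d,k)$* is an upper triangular matrix $A\in[-1,1]^{N\times N}$ such that

$$\max_{i,j}|A_{ij}-L_{ij}|\le\delta\quad\text{for some }L\text{ of rank at most }d.$$

Its *height* is its smallest diagonal entry. Let $\tau(d,k)$ be the largest possible height. The maximum exists by compactness, and it is at least $\delta$.

**Proposition 1.** *Let $\tau=\tau(d,D+1-d)$.*

*(i) In every environment and on every $(d,\delta)$-linear sequence, Algorithm 1 with $\lambda\ge\tau$ makes at most $D$ updates. Its loss on every task is at most $2\gamma\lambda/(1-\gamma)$.*

*(ii) For every $F$ and $\eta>0$ there are a deterministic two-action environment and a distribution over $(d,\delta)$-linear sequences of $D+1$ tasks with the following property. Every agent of budget $D$ and width $F$ has, with probability at least $1-\eta$, a loss of at least $2\gamma\tau/(1-\gamma)$ on some task.*

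All proofs are in the supplementary material. At $\lambda=\tau$ the two bounds coincide, so the minimax loss is exactly $2\gamma\tau/(1-\gamma)$.

Part (ii) holds whichever policies the agent stores. It covers, in particular, the multi-task feature learning that rewards as features were introduced to replace. Part (i) uses our assumption that the SFs of any policy are available. With a restricted set of policies or approximate SFs, Algorithm 1 still keeps the first term of (2) at or below $\lambda$.

### 3.2 The size of the minimax loss

Write $\ell=\max\{1,\ln(1/\delta)\}$. Our main result evaluates $\tau$.

**Proposition 2.** *There is an absolute constant $c>0$ such that the following holds. Let $D\ge d\ge1$ and $\delta\in(0,1]$, and put*

$$k=D+1-d,\qquad b=\min\{d,k\},\qquad \theta=\delta^{k/(D+1)}.$$

*Then $\theta/4\le\tau(d,k)\le\min\{1,4\sqrt b\,\theta\}$. If $D\le d^\nu\ell$ for an integer $\nu\ge1$, then also*

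$$\tau(d,k)\ge\frac c\nu\min\{1,\sqrt b\,\theta\}.$$

Three cases show how the loss falls with the budget.

| Budget | Order of $\tau$ |
|---|---|
| $D=d$ | $\delta^{1/(d+1)}$ |
| $D=2d-1$ | $\min\{1,\sqrt{d\delta}\}$ |
| $2d\ell\le D\le d^\nu\ell$, with $\nu$ fixed | $\min\{1,\sqrt d\,\delta\}$ |

No fixed budget gives a loss linear in $\delta$ as $\delta\to0$. This is consistent with (2), which measures distance from the features that the agent holds. That distance can be much larger than the distance from the best features.

Some restriction on $D$ is needed in the last part of Proposition 2. The columns of $L$ lie in a ball of radius 2 in a normed space of dimension at most $d$. As $D\to\infty$, two of them become arbitrarily close, which forces $\tau\le2\delta+o(1)$.

## 4. Building hard sequences of tasks

### 4.1 An example with five object types

Barreto et al. (2018) describe a task by listing the reward for each type of object in a room. Consider five object types and the following tasks, presented in order.

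| Task | Type 1 | Type 2 | Type 3 | Type 4 | Type 5 |
|---|---|---|---|---|---|
| $r_1$ | $\rho$ | 0 | 0 | 0 | 0 |
| $r_2$ | $-1$ | $\rho$ | 0 | 0 | 0 |
| $r_3$ | 0 | $-1$ | $\rho$ | 0 | 0 |
| $r_4$ | 0 | 0 | $-1$ | $\rho$ | 0 |
| $r_5$ | 0 | 0 | 0 | $-1$ | $\rho$ |

Each task pays $\rho$ for an object that all earlier tasks ignore. An agent that can keep four rewards as they arrive must therefore accept a reward error of $\rho$ in some round. However,

$$r_1+\rho r_2+\rho^2r_3+\rho^3r_4+\rho^4r_5=(0,0,0,0,\rho^5),$$

so the last four tasks represent all five to accuracy $\rho^5$. With $\rho=0.1$, a misspecification of $10^{-5}$ becomes an error of $0.1$. The proof of Proposition 1 extends this obstruction to arbitrary features by attaching unpredictable signs to each new object type.

### 4.2 Challenges in the general case

The factor $\sqrt b$ comes from spreading an orthogonal matrix over many small entries. If $H$ is a $d\times d$ Hadamard matrix, then

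$$\begin{pmatrix}\rho I&H\\ \rho^2H^\top/d&\rho I\end{pmatrix}$$

has rank $d$. For $\delta\le1/d$, deleting the lower left block gives a staircase of type $(d,d)$ and height $\rho=\sqrt{d\delta}$.

Such block constructions need $D+1$ to be a multiple of $b$. We cannot round the parameters, because any change in the exponent of $\delta$ costs an unbounded factor as $\delta\to0$. Nor can we simply place different constructions side by side, since the result has the height of the lowest one.

The main tool in our proof, Lemma 3, resolves this. It merges any number of staircases into one whose height is at least a quarter of the weighted *geometric mean* of their heights.

## 5. Related work

Much of the later theory of SF&GPI asks which policies to store for given features (Alver and Precup, 2022; Alegre et al., 2025). Our lower bound holds for every such choice.

Choosing base tasks in hindsight is a subset selection problem. Selecting $d$ elements costs a factor of at most $d+1$ over the best $d$-dimensional space (Binev et al., 2011; Wojtaszczyk, 2015). With oversampling, the factor falls to order $\sqrt d$ (Woodruff and Yasuda, 2023; Neumayer et al., 2026). A similar factor arises when weights for given features are estimated from few queries (Du et al., 2020; Lattimore et al., 2020).

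Balcan et al. (2015) and Cao et al. (2022) analyse the online accumulation of features in Euclidean lifelong learning. Woodruff and Yasuda (2022) give online $\ell_\infty$ coresets, which Esfandiari et al. (2024) extend to nearly low-rank data. Woodruff and Yasuda also show that distortion $\Delta$ requires $\Omega(d\log_\Delta\kappa)$ rows at online condition number $\kappa$. Bounds of this kind determine the budget up to at best a constant factor, which in our problem would leave the exponent of $\delta$ open.

The closest work is the analysis of greedy reduced bases by DeVore et al. (2013). We use their method of extracting a triangular matrix by duality. Applied to a staircase, their Lemma 2.1 gives $\tau\le\sqrt{2(D+1)}\,\theta$. In the other direction, triangular matrices with prescribed singular values and constant diagonal (Horn, 1954; Jiang et al., 2005) give $\tau\ge\theta$. The exponent of $\delta$ in the matrix problem can thus be assembled from known results, with a remaining gap of order $\sqrt D$. Proposition 2 closes this gap in its range and shows that neither bound is tight in general. Proposition 1 identifies the answer with the minimax loss over all feature learners.

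Our proofs adapt three further ideas. The determinant potentials are those of ellipsoidal rounding (Khachiyan, 1996). The $2\times2$ step in Lemma 3 comes from the geometric mean decomposition of Jiang et al. (2005), which we modify to control individual entries. Building nearly unbiased bases from character sums is standard (see Klappenecker et al., 2005).

## 6. Conclusion

Given exact SFs, a worst-case order of tasks and a budget of feature updates, rewards are optimal features. No other feature learner of fixed width improves their guarantee. That guarantee is weaker than the exactly linear case suggests, since it scales as $\delta^{1-d/(D+1)}$.

Two questions remain. One is the correct dependence on $d$ when $D/\ell$ is superpolynomial in $d$. The other is which natural assumptions on a curriculum restore a loss linear in $\delta$ with only $O(d)$ updates.

---

# Supplementary Material

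## A. Proofs

Throughout, $\delta\in(0,1]$ is fixed. For a type $(d,k)$ we write $N=d+k$, $b=\min\{d,k\}$ and $\theta=\delta^{k/N}$. The notation $x\gtrsim y$ means that $x\ge cy$ for an absolute constant $c>0$.

Multiplying a column of both $A$ and $L$ by a number in $(0,1]$ preserves the definition of a staircase. We therefore always take a staircase of maximum height to have constant diagonal.

### A.1 The minimax identity

**Proof of Proposition 1(i).** Suppose that the algorithm keeps $N=D+1$ rewards, and relabel them $r_1,\dots,r_N$ in order. Each $r_i$ is at distance more than $\lambda$ from the span of its predecessors. By duality there is $f_i\in\mathbb R^{\mathcal S\times\mathcal A}$ with

$$\|f_i\|_1=1,\qquad f_i^\top r_j=0\ \ (j<i),\qquad f_i^\top r_i>\lambda.$$

The matrix $A_{ij}=f_i^\top r_j$ is upper triangular, with entries in $[-1,1]$. It is entrywise within $\delta$ of $L_{ij}=f_i^\top(\phi^\top w_j)$, which has rank at most $d$. Thus $A$ is a staircase of height greater than $\lambda\ge\tau$, a contradiction.

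After step 2, the reward $\hat r=\tilde\phi^\top\tilde w$ is within $\lambda$ of the current task. The inner maximum in (1) is the optimal action-value function for $\hat r$, so $\pi$ is optimal for $\hat r$. Replacing $\hat r$ by the true reward changes the value of any policy by at most $\lambda/(1-\gamma)$. Hence $V^*-V^\pi\le2\lambda/(1-\gamma)$, and

$$Q^*(s,a)-Q^\pi(s,a)=\gamma\sum_{s'}p(s'|s,a)\big(V^*(s')-V^\pi(s')\big)\le\frac{2\gamma\lambda}{1-\gamma}.\qquad\square$$

**Proof of Proposition 1(ii).** Let $A$ be a staircase of size $N=D+1$ with diagonal $\tau$. Write its low-rank approximation as $L_{ij}=x_i^\top w_j$, with $x_i,w_j\in\mathbb R^d$.

The states are the pairs $(i,u)$ with $1\le i\le N$ and $1\le u\le U$. The actions are $\pm1$, ties go to $+1$, and every action leaves the state unchanged. Draw independent uniform signs $\xi_{iu}$ and set

$$r_t((i,u),a)=a\,\xi_{iu}A_{it},\qquad t=1,\dots,N.$$

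The features $\phi((i,u),a)=a\,\xi_{iu}x_i$ show that this sequence is $(d,\delta)$-linear.

Fix $t$, and let $\tilde\phi$ be the features held just before $r_t$ is revealed. Since $A_{tj}=0$ for $j<t$, they are independent of $\xi_{t1},\dots,\xi_{tU}$.

Both actions lead to the same state, so for every $\Pi$ the policy (1) is greedy with respect to $\tilde\phi^\top\tilde w$. It chooses $+1$ at $s$ exactly when

$$\big(\tilde\phi(s,1)-\tilde\phi(s,-1)\big)^\top\tilde w\ge0.$$

Homogeneous halfspaces in $\mathbb R^F$ have VC dimension at most $F$. By Sauer's lemma, varying $\tilde w$ produces at most $(U+1)^F$ action patterns on the states $(t,1),\dots,(t,U)$. By Hoeffding's inequality, a fixed pattern disagrees with $(\xi_{tu})_u$ in fewer than $U/3$ places with probability at most $e^{-U/18}$.

Choose $U$ so that $N(U+1)^Fe^{-U/18}\le\eta$. With probability at least $1-\eta$, the following then holds for every $t$: all policies (1) built from the features held before round $t$ choose $-\xi_{tu}$ in at least $U/3$ of the states $(t,u)$.

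At least one of the $D+1$ rounds has no update. In that round, at each such state, $V^*=\tau/(1-\gamma)$ and $V^\pi=-\tau/(1-\gamma)$. Hence $Q^*-Q^\pi=2\gamma\tau/(1-\gamma)$ there. $\square$

The same proof applies if each task is repeated equally often in a block of consecutive rounds, since some block contains no update. Averaging the loss uniformly over states and rounds therefore weakens the bound by a factor of at most $3N^2$, and leaves the exponent of $\delta$ unchanged.

### A.2 Upper bounds on the height

In the next two proofs, $A$ is a staircase with diagonal $\tau=\tau(d,k)$ and $L$ is its low-rank approximation.

**Lemma 1.** *If $k\ge1$, then $\tau(d,k)\le\sqrt{e(k+1)}\,\theta$.*

*Proof.* Let $Y\in\mathbb R^{N\times k}$ have orthonormal columns in the kernel of $L$, and denote its rows by $y_i^\top$. For $z\in\mathbb R^k$ and $0\le i\le N$, define

$$h(z)=\|Yz\|_1,\qquad h_i(z)=\delta h(z)+\sum_{j>i}|y_j^\top z|.$$

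Row $i$ of the identity $AYz=(A-L)Yz$ gives $\tau|y_i^\top z|\le h_i(z)$.

Call a symmetric matrix $\Sigma$ *admissible* if $z^\top\Sigma z\ge h(z)^2$ for all $z$. Since $h(z)\ge\|z\|_2$, the infimum $\Delta$ of $\det\Sigma$ over admissible matrices is at least 1. Take any admissible $\Sigma$ and set

$$\Sigma_N=\delta^2\Sigma,\qquad \Sigma_{i-1}=(1+1/k)\big(\Sigma_i+k\,y_iy_i^\top\big).$$

The inequality $(x+y)^2\le(1+1/k)x^2+(k+1)y^2$ shows, by downward induction, that $z^\top\Sigma_iz\ge h_i(z)^2$. In particular, $\Sigma_0$ is admissible.

We also get $\Sigma_i\succeq\tau^2y_iy_i^\top$, so $y_i^\top\Sigma_i^{-1}y_i\le\tau^{-2}$. As $\tau\le1$,

$$\frac{\det\Sigma_{i-1}}{\det\Sigma_i}=(1+1/k)^k\big(1+k\,y_i^\top\Sigma_i^{-1}y_i\big)\le\frac{e(k+1)}{\tau^2}.$$

Therefore $\Delta\le(e(k+1)/\tau^2)^N\delta^{2k}\det\Sigma$. Taking the infimum over $\Sigma$ and cancelling $\Delta$ proves the lemma. $\square$

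**Lemma 2.** *If $1\le d\le k$, then $\tau(d,k)\le4\sqrt d\,\theta$.*

*Proof.* Since $\delta\le\theta$, we may assume that $\tau>\delta$. Then $L$ has rank $n$ with $1\le n\le d$. Write $L_{ij}=x_i^\top w_j$, where the $x_i$ span $\mathbb R^n$.

The positive semidefinite matrices $\Sigma$ with $x_i^\top\Sigma x_i\le1$ for all $i$ form a compact set. Choose one with the largest determinant $\Delta>0$, and set

$$\Sigma_0=\delta^2\Sigma,\qquad \Sigma_j=\frac{n\Sigma_{j-1}+w_jw_j^\top}{n+1}.$$

Each $\Sigma_j$ is a convex combination of $\Sigma_0$ and the matrices $w_iw_i^\top$ with $i\le j$. Since $|L_{ji}|\le\delta$ for $i<j$, we have $x_j^\top\Sigma_{j-1}x_j\le\delta^2$. Also $x_j^\top w_j\ge\tau-\delta$, so the Cauchy–Schwarz inequality gives $w_j^\top\Sigma_{j-1}^{-1}w_j\ge(\tau-\delta)^2/\delta^2$. Hence

$$\frac{\det\Sigma_j}{\det\Sigma_{j-1}}=\Big(\frac n{n+1}\Big)^n\Big(1+\frac{w_j^\top\Sigma_{j-1}^{-1}w_j}n\Big)\ge\frac{(\tau-\delta)^2}{en\delta^2}.$$

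All entries of $L$ have modulus at most 2. Thus $x_i^\top\Sigma_Nx_i\le4$ for all $i$, and $\det\Sigma_N\le4^n\Delta$. Comparing with $\det\Sigma_0=\delta^{2n}\Delta$, and using $n\le d\le N/2$, we obtain

$$\tau-\delta\le\sqrt{en}\,\delta\,(2/\delta)^{n/N}\le\sqrt{2ed}\,\theta.$$

The lemma follows because $1+\sqrt{2e}<4$. $\square$

### A.3 Lower bounds on the height

Define the *gain* of a type by $\Gamma(d,k)=\tau(d,k)/\delta^{k/(d+k)}$. The $1\times1$ staircases give $\Gamma(1,0)=\Gamma(0,1)=1$.

**Lemma 3 (Merging).** *If $(d,k)=\sum_j(d_j,k_j)$ and $N_j=d_j+k_j$, then*

$$\Gamma(d,k)\ge\frac14\prod_j\Gamma(d_j,k_j)^{N_j/N}.$$

*In particular, $\Gamma(d,k)\ge1/4$ for every type.*

*Proof.* The powers of $\delta$ on the two sides agree, so it suffices to prove the inequality with $\tau$ in place of $\Gamma$.

Let $G$ be block diagonal, with blocks that are staircases of maximum height of the given types. Define $\sigma$ by $2\sigma=(\prod_iG_{ii})^{1/N}$. We will find pairs $(u_1,v_1),\dots,(u_N,v_N)$ of vectors with $\ell_1$ norm at most 1 such that

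$$u_i^\top Gv_j=0\ \ (i>j),\qquad u_i^\top Gv_i\ge\sigma/2. \tag{3}$$

The map $X\mapsto(u_i^\top Xv_j)_{ij}$ increases neither the rank nor the largest modulus of an entry. It therefore sends $G$ to a staircase of type $(d,k)$ and height at least $\sigma/2$, as required.

We maintain a set $I$ of *used* indices that contains an initial segment of each block. Consequently,

$$G_{ij}=0\quad\text{for } i\notin I,\ j\in I. \tag{4}$$

We also maintain a list of $|I|-1$ finished pairs satisfying (3), and one *reserve* pair $(u,v)$. These obey three conditions:

- All the vectors are supported on $I$ and have $\ell_1$ norm at most 1.
- For every finished $v_j$, we have $u^\top Gv_j=0$.
- The number $\beta=u^\top Gv$ satisfies

$$\beta\prod_{i\notin I}\frac{G_{ii}}{2\sigma}=2\sigma. \tag{5}$$

Initially $I=\{1\}$ and $u=v=e_1$.

Suppose that $\beta\ge\sigma$ and that $G_{ii}\ge\sigma$ for all $i\notin I$. By (5), this holds once all indices are used, if not earlier. Append $(u,v)$ to the list, followed by the pairs $(e_i,e_i)$ for $i\notin I$ in increasing order. By (4) and the triangularity of $G$, the completed list satisfies (3).

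Otherwise there is an unused $i$ such that $\sigma$ lies between $\beta$ and $G_{ii}$. This is immediate if $\beta\ge\sigma$. If $\beta<\sigma$, then (5) supplies an unused $i$ with $G_{ii}>2\sigma$. Each block has constant diagonal, so we can take $i$ to be the first unused index of its block. By (4),

$$T=[u,\ e_i]^\top G\,[v,\ e_i]=\begin{pmatrix}\beta&*\\0&G_{ii}\end{pmatrix}.$$

The positive eigenvalues $\beta$ and $G_{ii}$ lie between the two singular values of $T$. Hence some Euclidean unit vector $z$ has $\|Tz\|_2=\sigma$. Let $R$ and $R'$ be the plane rotations whose first columns are $Tz/\sigma$ and $z$, respectively. Rotations preserve the determinant, so

$$\tfrac12R^\top TR'=\begin{pmatrix}\sigma/2&*\\0&\beta G_{ii}/(2\sigma)\end{pmatrix}.$$

Take the first columns of $[u,e_i]R/\sqrt2$ and $[v,e_i]R'/\sqrt2$ as the next finished pair. Take their second columns as the new reserve, and add $i$ to $I$.

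The new vectors have $\ell_1$ norm at most 1, because $|\cos x|+|\sin x|\le\sqrt2$. Both $u^\top G$ and $e_i^\top G$ annihilate every previously finished $v_j$, and so do their linear combinations. The last display gives the remaining conditions, including (5). The construction ends after at most $N-1$ such steps. $\square$

For $i\ne j$, put $B_{ij}=1$ if $i<j$ and $B_{ij}=\delta$ if $i>j$. A *seed* of type $(d,k)$ and height $\beta\in(0,1]$ is an $N\times N$ matrix $L$ of rank at most $d$ with

$$L_{ii}=\beta,\qquad |L_{ij}|\le B_{ij}\ \ (i\ne j).$$

The upper triangular part of a seed is a staircase of the same height.

Conversely, for $d\ge1$ there is a seed of height at least $\tau(d,k)/3$. If $\tau(d,k)\le3\delta$, take the matrix with all entries equal to $\delta$. Otherwise, halve the low-rank approximation of a staircase of maximum height. Its diagonal entries are then at least $(\tau(d,k)-\delta)/2\ge\tau(d,k)/3$, and scaling down columns makes them equal.

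The next step uses the following published result.

**Theorem (Weil; see Lidl and Niederreiter, 1997, Theorem 5.38).** *Let $g\ge2$ be a power of two and let $\mathrm{Tr}:\mathbb F_g\to\mathbb F_2$ be the trace. If $f\in\mathbb F_g[x]$ has odd degree $n$, then*

$$\Big|\sum_{x\in\mathbb F_g}(-1)^{\mathrm{Tr}f(x)}\Big|\le(n-1)\sqrt g.$$

**Lemma 4 (Amplification).** *Let $L$ be a seed of type $(d,k)$ and height $\beta$. Let $g\ge2$ be a power of two and $m\ge1$ an integer. Suppose that the indices can be coloured with at most $g^m$ colours so that $|L_{ij}|\le B_{ij}/\sqrt g$ whenever distinct $i$ and $j$ have the same colour. Then*

$$\tau(gd,gk)\ge\min\{1,\ \beta\sqrt g/(2m)\}.$$

*Proof.* Identify the colours with polynomials $f=\sum_{n=1}^mc_nx^{2n+1}$ over $\mathbb F_g$. Define $g\times g$ matrices by

$$H_f(x,y)=g^{-1/2}(-1)^{\mathrm{Tr}(f(x)+xy)}.$$

They are orthogonal, by the orthogonality of characters. For $f\ne f'$, Weil's theorem bounds the modulus of every entry of $H_f^\top H_{f'}$ by $2m/\sqrt g$.

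Let $H_i$ be the matrix for the colour of $i$, and put $\alpha=\min\{1/\beta,\sqrt g/(2m)\}$. Consider the matrix with blocks $\alpha L_{ij}H_i^\top H_j$. It is orthogonally similar to $\alpha L\otimes I_g$, so its rank is at most $gd$. Its diagonal blocks equal $\alpha\beta I_g$.

For $i\ne j$, the entries of block $(i,j)$ have modulus at most $B_{ij}$. This follows from Weil's bound when the colours differ, and from the hypothesis when they agree. The matrix is therefore a seed of height $\alpha\beta$. $\square$

**Lemma 5.** *Let $d,k\ge1$ and $q=\lfloor N/b\rfloor$. If $N\le2d^\nu\ell$ for an integer $\nu\ge1$, then*

$$\Gamma(d,k)\gtrsim K/\nu,\qquad\text{where } K=\min\{\sqrt b,\ \theta^{-q/(q+1)}\}.$$

*Proof.* **Decomposition.** Note that $q\ge2$. Write $N=qb+u$ with $0\le u<b$. Expand $u$ and $b-u$ in binary, and let $g_1,g_2,\dots$ be all the resulting powers of two. Put $n_j=q+1$ if $g_j$ comes from $u$, and $n_j=q$ otherwise. Then $\sum_jg_j=b$ and $\sum_jn_jg_j=N$.

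It follows that $(d,k)$ is the sum of the types $g_j\cdot(n_j-1,1)$ if $k\le d$, and of the types $g_j\cdot(1,n_j-1)$ if $k>d$. We bound the gain of one such piece, dropping the index $j$ and writing $\rho=\delta^{1/n}$.

**Seeds when $k\le d$.** Let $L\in\mathbb R^{n\times n}$ have $L_{ii}=\rho$, $L_{i,i+1}=-1$, $L_{n1}=-\delta$, and zeros elsewhere. It annihilates $(\rho,\rho^2,\dots,\rho^n)^\top$, so it is a seed of type $(n-1,1)$ and height $\beta=\delta^{1/n}$.

Since $k/N\le1/q$ and $n\le q+1$, we have $\beta\le\theta^{q/(q+1)}$. The nonzero off-diagonal entries form a cycle, so three colours suffice in Lemma 4.

**Seeds when $k>d$.** The matrix $L_{ii'}=\rho^{\,n-1+i-i'}$ is a seed of type $(1,n-1)$ and height $\beta=\delta^{1-1/n}$. Here $k/N\le q/(q+1)$, and

$$1-\frac1n\ge1-\frac1q\ge\Big(\frac q{q+1}\Big)^2.$$

So again $\beta\le\theta^{q/(q+1)}$.

We claim that $3+ng/\ell$ colours suffice in Lemma 4. If $\ell=1$, give each index its own colour. Otherwise $\rho=e^{-\ell/n}$. For $i\ne i'$ we have $|L_{ii'}|/B_{ii'}=\rho^{t-1}$, where $t=(i-i')\bmod n$. This ratio exceeds $g^{-1/2}$ only if $t-1<n\ln g/(2\ell)$. Each index must therefore differ in colour from at most $2+n\ln g/\ell$ others, and greedy colouring proves the claim.

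If $g>\sqrt b$, then $g\ge2$ and $d=b<g^2$. As $n\le N\le2d^\nu\ell$, the number of colours is then at most $3+2g^{2\nu+1}\le g^{5\nu}$.

**The gain of a piece.** In both cases, $\beta$ is the power of $\delta$ in the definition of the piece's gain, and $1/\beta\ge K$. If $g>\sqrt b$, Lemma 4 with $m=5\nu$ gives a gain of at least

$$\min\Big\{\frac1\beta,\ \frac{\sqrt g}{10\nu}\Big\}\ge\frac gb\cdot\frac K{10\nu}.$$

If $g\le\sqrt b$, a direct sum of $g$ copies of the seed gives a gain of at least $1\ge gK/b$. The same bound thus holds for every piece.

**Merging.** Put $x_j=g_j/b$. The weight of piece $j$ in Lemma 3 is $n_jg_j/N\le\frac32x_j$. Each power of two occurs at most twice among the $g_j$, so

$$\sum_jx_j\ln(1/x_j)\le\sum_j\sqrt{x_j}\le\frac2{1-2^{-1/2}}<7.$$

Lemma 3 now gives $\Gamma(d,k)\ge e^{-21/2}K/(40\nu)$. $\square$

Lemma 5 has the exponent $q/(q+1)$ where we need 1, because some pieces reach height 1 before others. A second amplification, applied after merging, removes this loss.

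**Proof of Proposition 2.** The bound $\tau(d,k)\le1$ holds by definition. The bound $\tau(d,k)\le4\sqrt b\,\theta$ follows from Lemma 1 when $k\le d$, and from Lemma 2 otherwise. Lemma 3 gives $\tau(d,k)\ge\theta/4$.

Now assume that $D\le d^\nu\ell$, so that $N=D+1\le2d^\nu\ell$. We must show that

$$\Gamma(d,k)\gtrsim J/\nu,\qquad\text{where } J=\min\{\sqrt b,\ 1/\theta\}.$$

If $b<16$, this follows from $\Gamma(d,k)\ge1/4$. If $N>b^2$, then $q\ge b$ in Lemma 5, and $K\ge J^{q/(q+1)}\ge J\,b^{-1/(2b)}\ge J/2$. We may therefore assume that $b\ge16$ and $N\le b^2$.

Choose a power of two $g$ with $\sqrt b/2<g\le\sqrt b$, so that $g\ge4$. Put

$$d'=\lfloor d/g\rfloor,\qquad k'=\lfloor k/g\rfloor,\qquad N'=d'+k',\qquad\theta'=\delta^{k'/N'}.$$

Then $d',k'\ge g$ and $N'\le b^2<16g^4\le g^6$. Lemma 5 applies to $(d',k')$ with $\nu=6$. Its exponent $q/(q+1)$ is at least $1/2$, so

$$\tau(d',k')\gtrsim\min\{\sqrt g\,\theta',\ \sqrt{\theta'}\}.$$

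Take a seed of height at least $\tau(d',k')/3$. Apply Lemma 4 with $m=6$, giving every index its own colour. This yields

$$\tau(gd',gk')\gtrsim\min\{1,\ g\theta',\ \sqrt{g\theta'}\}=\min\{1,\ g\theta'\}.$$

Hence $\Gamma(gd',gk')\gtrsim\min\{\sqrt b,1/\theta'\}$.

Finally, merge this type with $d-gd'$ copies of $(1,0)$ and $k-gk'$ copies of $(0,1)$, all of which have gain 1. With $\omega=gN'/N\le1$, Lemma 3 gives

$$\Gamma(d,k)\gtrsim\min\{\sqrt b,\ 1/\theta'\}^{\omega}.$$

Let $\omega_0=1-1/\sqrt b$. Since $g\le\sqrt b$, we have $gd'\ge\omega_0d$ and $gk'\ge\omega_0k$. Thus $\omega\ge\omega_0$, and $(\theta')^\omega=\delta^{gk'/N}\le\theta^{\omega_0}$. We conclude that

$$\Gamma(d,k)\gtrsim J^{\omega_0}\ge J\,(\sqrt b)^{-1/\sqrt b}\ge J/2.\qquad\square$$
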